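# A SHORT PROOF OF HAMPEL'S THEOREM ON QUALITATIVE ROBUSTNESS

Claude

*Autonomous unpublished manuscript*

Hampel (1971) showed that a sequence of estimators is robust at a distribution $F$, in each of his two senses, if the sequence is continuous at $F$ and each member is an $F^n$-almost everywhere continuous function of the sample. Both conclusions are obtained here by one short argument from the definition of the Prokhorov distance and Chebyshev's inequality. No theorem on couplings, empirical measures or weak convergence is quoted. The sample space may be any separable metric space, and the parameter space any metric space.

**1. Introduction and motivation.** A sequence of estimators is called robust if a small change in the law of the data has only a small effect on the law of the estimate, uniformly in the sample size $n$. Hampel (1971) made this precise in two ways. In the first, the perturbed observations remain independent and identically distributed. In the second, called Π-robustness, they need not be. His main result (Theorems 1, 1a and 4 of that paper) derives both properties from continuity of the estimators. The proof passes through an auxiliary "condition (B)". To verify this condition he uses the almost sure convergence of empirical measures, constructs a limiting value of the estimators, and gives a covering argument in the product space. To get from it to robustness he couples two samples by the existence theorem of Strassen (1965).

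Later authors extended the theorem (see Cuevas (1988) and Mizera (2010), among others) and found a shorter route to the first kind of robustness (compare Huber (1981) and Zähle (2015)). The treatment closest to ours is Zähle (2016, Theorems 2.1, 2.5 and 3.5). That route needs only the easy half of Strassen's theorem. For large $n$, however, it rests on a uniform or locally uniform Glivenko–Cantelli theorem, which has to be established separately. For fixed $n$ it rests on the theory of weak convergence: metrization, convergence of product measures, and continuous mapping. It does not treat Π-robustness.

The proof below needs none of these results. Its main step is to compare a sample from the perturbed law $G$ directly with the fixed law $F$, rather than with $G$ or with a coupled sample from $F$. Since the Prokhorov distance is defined by one-sided inequalities, it is enough that the sample put sufficient mass on finitely many sets which do not depend on $G$. This takes one chain of inequalities (Lemma 2). The two kinds of robustness can then be proved together.

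Several ingredients are borrowed. The division into small and large $n$ is Hampel's, and the use of concentration for large $n$ is as in Huber (1981). Finite unions of small sets, and sets of large oscillation, are familiar from proofs of the metrization and mapping theorems (see Billingsley (1999)). Changing one observation at a time is Lindeberg's device. Qualitative results of the type of Lemma 2 are known (compare Wellner (1981) and Beran, Le Cam and Millar (1987)). Our contribution is an arrangement in which these elementary steps make up the whole proof. The proof ends with Section 4; Section 5 deduces Hampel's two remaining theorems.

**2. The Prokhorov distance and empirical measures.** For a subset $A$ of a metric space, $A^\varepsilon$ denotes the union of the open balls of radius $\varepsilon$ centered in $A$. The Prokhorov distance between Borel probability measures is

$$\pi(P,Q)=\inf\{\varepsilon>0: P(A)\le Q(A^\varepsilon)+\varepsilon\ \text{ for all Borel } A\}.$$

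It is a metric. Symmetry follows by applying the inequality to the complement of $A^\varepsilon$, and the triangle inequality follows from $(A^\varepsilon)^\eta\subset A^{\varepsilon+\eta}$.

Let $(\Omega,d)$ be a separable metric space, and let $\mathscr F$ be the set of its Borel probability measures, with metric $\pi$. On $\Omega^n$ put $d(x,y)=\max_i d(x_i,y_i)$. The empirical measure $\hat x$ of a sample $x\in\Omega^n$ places mass $1/n$ at each $x_i$. Let $\mathscr F_n\subset\mathscr F$ be the set of these measures. The first lemma records a fact which Hampel uses without proof.

LEMMA 1. *We have $\pi(\hat x,\hat y)\le d(x,y)$. If $T$ maps $\mathscr F_n$ into a metric space and $y\mapsto T(\hat y)$ is continuous at $x$, then $T$ is continuous at $\hat x$.*

PROOF. If $d(x,y)<\varepsilon$, then $x_i\in A$ implies $y_i\in A^\varepsilon$. This gives the inequality.

Now let $\gamma<1/n$ be so small that the $\gamma$-balls about the distinct points of $x$ are disjoint, and let $\pi(\hat x,\hat y)<\gamma$. The ball about a point of multiplicity $m$ has $\hat y$-measure at least $m/n-\gamma$, so it contains at least $m$ of the $y_i$. Thus $d(x,y)<\gamma$ after a reordering of $y$, and the second assertion follows. ∎

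In particular $x\mapsto\hat x$ is measurable. For $G\in\mathscr F$, write $\tilde G^n$ for the law of $\hat x$ when $x$ has the product law $G^n$. It is a probability measure on the metric space $(\mathscr F_n,\pi)$.

**3. Sequences of estimators and their robustness.** Let $(\Theta,d)$ be a metric space. A sequence of estimators is a sequence of Borel maps $T_n:\mathscr F_n\to\Theta$. The image under $T_n$ of a probability measure $Q$ on $\mathscr F_n$ is denoted by $T_nQ$.

DEFINITION. The sequence $\{T_n\}$ is *robust* at $F\in\mathscr F$ if for every $\varepsilon>0$ there is a $\delta>0$ such that, for all $n$, the inequality $\pi(T_n\tilde F^n,T_nQ)<\varepsilon$ holds whenever

(a) $Q=\tilde G^n$ for some $G\in\mathscr F$ with $\pi(F,G)<\delta$.

It is *Π-robust* at $F$ if the same is true with (a) replaced by

(b) $Q$ is any probability measure on $\mathscr F_n$ with $\pi(\tilde F^n,Q)<\delta$.

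These are Hampel's definitions, except that he takes $\Omega$ complete and $\Theta=R^k$.

**4. Continuity implies robustness.** We need two bounds on $\tilde G^n$, one for large samples and one for small samples.

LEMMA 2. *For $F\in\mathscr F$ and $r>0$ there is a constant $c$ such that, for all $n$ and all $G$ with $\pi(F,G)<r$,*

$$G^n\{x:\pi(F,\hat x)>3r\}\le c/n.$$

PROOF. By separability there is a finite set $S$ with $F(S^r)\ge1-r$. Put $c=2^{|S|}/(4r^2)$. An empirical frequency has variance at most $1/(4n)$. So by Chebyshev's inequality, outside a set of $G^n$-measure at most $c/n$,

$$G(C^{2r})\le\hat x(C^{2r})+r\qquad\text{for all } C\subset S.$$

Take such an $x$ and any Borel set $A$, and put $C=S\cap A^r$. Then $A\cap S^r\subset C^r$ and $C^{2r}\subset A^{3r}$, so

$$F(A)\le F(C^r)+r\le G(C^{2r})+2r\le\hat x(A^{3r})+3r.$$

Hence $\pi(F,\hat x)\le3r$. ∎

LEMMA 3. *For $F,G\in\mathscr F$ we have $\pi(\tilde F^n,\tilde G^n)\le n\,\pi(F,G)$.*

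PROOF. Let $\pi(F,G)<\delta$ and let $E\subset\mathscr F_n$ be Borel. With all coordinates but $x_i$ held fixed, the inequality of Lemma 1 gives

$$F\{x_i:\hat x\in E\}\le G\{x_i:\hat x\in E^\delta\}+\delta.$$

Integrating over the other coordinates, we see that changing the law of one of $n$ independent observations from $F$ to $G$ moves the law of $\hat x$ by at most $\delta$. Make $n$ such changes. ∎

THEOREM. *Let $\Omega$ be a separable metric space, let $F\in\mathscr F$, and let $\{T_n\}$ be a sequence of estimators such that*

(i) *for each $n$, the map $x\mapsto T_n(\hat x)$ is continuous at $F^n$-almost every $x\in\Omega^n$;*

(ii) *for each $\varepsilon>0$ there are a neighborhood $U$ of $F$ and an $N$ such that $d(T_n(\mu),T_n(\nu))<\varepsilon$ whenever $n\ge N$ and $\mu,\nu\in U\cap\mathscr F_n$.*

*Then $\{T_n\}$ is both robust and Π-robust at $F$.*

(Hampel's continuity of $\{T_n\}$ at $F$ requires the inequality in (ii) also between two different sample sizes $m,n\ge N$. The theorem therefore contains his Theorems 1 and 1a, together with their Π-versions in his Theorem 4.)

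PROOF. Let $\varepsilon>0$. By (ii), choose $r\in(0,\varepsilon)$ and $N$ such that, for $n\ge N$, any two values of $T_n$ on

$$B_n=\{\mu\in\mathscr F_n:\pi(F,\mu)<4r\}$$

are less than $\varepsilon$ apart. Increase $N$ so that $c/N<\varepsilon$, with $c$ from Lemma 2.

For $\rho>0$ let $D_n(\rho)$ be the set of $\mu\in\mathscr F_n$ whose open $\rho$-ball in $\mathscr F_n$ contains two points with $T_n$-values at least $\varepsilon$ apart. This set is open. As $\rho\downarrow0$ it decreases to a set of discontinuity points of $T_n$, which is $\tilde F^n$-null by (i) and Lemma 1. So we can fix $\rho\in(0,r)$ such that $\tilde F^n(D_n(\rho))<\varepsilon$ for all $n<N$. Put $\delta=\rho/N$.

Now fix $n$, write $P=\tilde F^n$, and let $Q$ satisfy (a) or (b). For a Borel set $A\subset\Theta$ put $E=T_n^{-1}(A)$ and $E'=T_n^{-1}(A^\varepsilon)$. It suffices to show that

$$P(E)\le Q(E')+2\varepsilon, \tag{1}$$

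for then $\pi(T_nP,T_nQ)\le2\varepsilon$, and $\varepsilon$ was arbitrary.

*Let $n<N$.* Then $\pi(P,Q)<\rho$, by Lemma 3 in case (a) and by assumption in case (b). The definition of $D_n(\rho)$ gives $(E\setminus D_n(\rho))^\rho\subset E'$. Hence

$$P(E)\le P(E\setminus D_n(\rho))+\varepsilon\le Q(E')+\rho+\varepsilon,$$

and (1) follows.

*Let $n\ge N$.* By Lemma 2 the set $\{\mu\in\mathscr F_n:\pi(F,\mu)\le3r\}$ has measure greater than $1-\varepsilon$ under $P$, and in case (a) also under $Q$. Its $r$-neighborhood lies in $B_n$, and in case (b) we have $\pi(P,Q)<r<\varepsilon$. So in both cases

$$P(B_n)>1-\varepsilon,\qquad Q(B_n)>1-2\varepsilon.$$

If $E$ misses $B_n$, then $P(E)<\varepsilon$. If $E$ meets $B_n$, then $B_n\subset E'$, and so $Q(E')>1-2\varepsilon$. Either way (1) holds. ∎

**5. Two consequences.** Hampel's Theorems 3 and 2 follow quickly, again for separable $\Omega$ and without couplings.

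COROLLARY 1. *Every sequence of estimators which is Π-robust at $F$ is robust at $F$.*

PROOF. Take $\Theta=\mathscr F$ and apply the theorem to the inclusion maps $\mathscr F_n\to\mathscr F$. They satisfy (i) by Lemma 1, and (ii) by the triangle inequality. Their robustness says that $\sup_n\pi(\tilde F^n,\tilde G^n)\to0$ as $\pi(F,G)\to0$. (The distance is the same in $\mathscr F_n$ as in $\mathscr F$, since a set and its closure have the same $\varepsilon$-neighborhoods.) Thus (a), with a small enough $\delta$, implies (b) with any prescribed $\delta$. ∎

COROLLARY 2. *Let $T:\mathscr F\to\Theta$ have Borel restrictions $T_n$ to the sets $\mathscr F_n$. The following are equivalent:*

(I) *$T$ is continuous;*

(II) *at every $F$, the sequence $\{T_n\}$ is Π-robust and converges in probability to $T(F)$;*

(III) *at every $F$, the sequence $\{T_n\}$ is robust and converges in probability to $T(F)$;*

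(IV) *for every relatively compact $K\subset\mathscr F$ and every $\varepsilon>0$ there is a $\delta>0$ such that $d(T(F),T(G))<\varepsilon$ whenever $F\in K$, $G\in\mathscr F$ and $\pi(F,G)<\delta$.*

PROOF. If $T$ is continuous, then the theorem applies at every $F$, and Lemma 2 with $G=F$ gives convergence in probability. So (I) implies (II), and (II) implies (III) by Corollary 1.

Under (III), the laws $T_n\tilde F^n$ and $T_n\tilde G^n$ tend in the metric $\pi$ to the point masses at $T(F)$ and $T(G)$. Therefore

$$\min\{1,d(T(F),T(G))\}\le\sup_n\pi(T_n\tilde F^n,T_n\tilde G^n),$$

and robustness gives (I).

Finally, (IV) gives (I) on taking $K=\{F\}$. If (IV) fails, there are $F_j\in K$ and $G_j$ with $\pi(F_j,G_j)\to0$ and $d(T(F_j),T(G_j))\ge\varepsilon$. Along a subsequence $F_j$ and $G_j$ have a common limit, at which $T$ is discontinuous. ∎

**6. Examples.** (i) In Lemma 2 it matters that $G$ stays near a fixed $F$. On the real line let $G$ be uniform on $\{1,\dots,2n\}$. A sample $x$ of size $n$ from $G$ misses at least half of these points, so $\pi(G,\hat x)\ge\frac12$. Thus no Glivenko–Cantelli theorem for $\pi$ holds uniformly over all laws on the line, and a proof by that route must first localize or change the metric.

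(ii) The constant estimators $T_n\equiv(-1)^n$ satisfy both hypotheses of the theorem, although they do not converge and are not continuous in Hampel's sense. Hypothesis (ii) is therefore strictly weaker than his, as is the asymptotic continuity used by Zähle (2016).
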